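# Fusion without Isolation: Exact Memory-aware Scheduling of Multi-branch Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusing operators shrinks a computation graph before memory-aware scheduling, but it can raise the optimal peak memory. Zhong et al. showed that fusion is safe for an isolated sub-graph, with one input and one output, whose intermediate footprints are large. Jin et al. showed that every isolated sub-graph can be linearized. We prove a fusion theorem that needs neither isolation nor a condition on tensor sizes. It applies to *corridors*, which are staged sub-graphs with any number of inputs and outputs. All but twelve core stages at each end of a corridor can be fused into a chain of hyper-nodes, and one chain preserves the optimum in every surrounding network. We also show that iterating this fusion always makes progress. If at most λ tensors can be live at once, the graph reduces to one whose number of branching operators depends only on λ. An optimal schedule can therefore be found in time f(λ)·poly(n), for arbitrary tensor sizes, where dynamic programming takes time $n^{O(\lambda)}$. Unless FPT = W[1], λ cannot be replaced by the number of mutually parallel operators.

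## I. Introduction

The order in which a neural network executes its operators determines its peak memory. Finding the best order is hard when the network has parallel branches, because a scheduler must consider every combination of positions along them. Exact schedulers therefore simplify the graph first.

Zhong et al. [1, Theorem IV.2] replace an isolated sub-graph by one hyper-node when its internal transient footprints are at least those at both ends. Jin et al. [2] remove the condition on footprints: every isolated sub-graph can be replaced by the chain given by its *dominant schedule*.

Both results need a single entry and a single exit. A run of NASNet cells [5] or HRNet modules [6] has several of each. Neither result guarantees that such a graph becomes much smaller.

This paper removes the isolation requirement. Its contributions are as follows.

- **Corridor fusion.** The interior of a sufficiently long corridor can be fused without loss of optimality, whatever its tensor sizes and surroundings (Theorem IV.1). The isolated case gives the two results above.
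- **Guaranteed compression.** Iterated fusion leaves $2^{O(\lambda^2\log\lambda)}$ branching operators, regardless of the depth and wiring of the network (Theorem IV.7).
- **Exact scheduling.** An optimal schedule can be computed in time f(λ)·poly(n), with a polynomial whose degree is independent of λ (Corollary IV.9).
- **A limit.** No such algorithm exists for the number of mutually parallel operators unless FPT = W[1] (Theorem V.1).

The results are theoretical. The function f is doubly exponential, and we report no experiments.

## II. Preliminaries

**Definition 1 (Computation Graph).** A computation graph G has operators and tensors. A tensor has one producer, a nonempty set of consumers and a nonnegative integer size. It contributes an *edge* from its producer to each consumer. The graph is acyclic, and u ≺ v means that u is an ancestor of v. A *schedule* is a topological order.

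We assume one source and one sink, adding dummy operators and tensors of size zero if necessary. The input length, with sizes in binary, is n.

**Definition 2 (Memory Footprint).** A *state* is a set I of operators closed under ancestors. A tensor is *live* at I if its producer is in I and some consumer is not. The *transient footprint* t(I) is the total size of the live tensors. Executing v from I has *stable footprint* t(I) + a(v), where the integer a(v) is the size of the outputs and workspace of v. We use only

$$t(I)+a(v)\ \ge\ \max\{t(I),\,t(I\cup\{v\})\},\tag{1}$$

so hyper-nodes are covered as well.

**Definition 3 (Live Width).** The *live width* λ is the largest number of tensors live at any state. It does not depend on tensor sizes.

An operator has at most λ outputs. A set of mutually parallel operators also has at most λ members, since their outputs are all live at the smallest state containing them.

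**Definition 4 (Junctions and Chains).** An operator is *plain* if it has one input tensor and one output tensor, and each of these has exactly one consumer. All other operators are *junctions*. A *chain* is a maximal directed path of plain operators.

**Definition 5 (Paths and Domination).** Write [I,J] for the set of states between I and J under inclusion. A *path* is a sequence of states, each obtained from the previous one by a *step* that executes one operator. Its *positions* are its states and steps, in order. The *cost* c(p) is the transient footprint for a state and the stable footprint for a step. The sequence of costs is the *profile*, and its maximum is the *peak*.

A *fused path* is a path cut into consecutive *blocks*. Its profile alternates between the costs of the cut states, including both ends, and the peaks of the blocks.

A path or fused path P′ *dominates* P if the two profiles can be stretched to equal length, by repeating entries, so that the first is entrywise at most the second. Domination is transitive and is preserved by concatenation [9].

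**Problem (Memory-aware Scheduling).** Find a schedule of G with minimum peak.

## III. The Obstacle to Fusing Non-isolated Sub-graphs

Consider two parallel operators u and v. Each reads its own input of size 1 and writes an output of size 10. The outputs are read by u′ and v′ respectively, whose own outputs have size 0.

Executing u and v consecutively costs 21. If u′ has workspace 5 and the other operators have none, the optimum is 15 and requires v before u. If the workspace belongs to v′, the optimum requires u before v. So {u,v} cannot be fused, or even ordered, without knowing its surroundings.

Now consider a stack of cells in which cell i reads the outputs of cells i−1 and i−2, and every operator feeds the output of its cell. A run of cells has two inputs and two outputs. However, every operator of cell i is an ancestor of every operator of cell i+2.

The examples suggest two observations.

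- Near the inputs and outputs of a sub-graph, the best order can depend on the surroundings. A general theorem must leave margins there.
- Branches that exchange data cannot drift far apart. We will show that the influence of the surroundings then disappears after a constant number of stages.

## IV. Corridor-based Network Scheduling

We first prove the fusion theorem. We then schedule graphs with few junctions, and finally reduce every graph of small live width to that case.

### A. Corridor Fusion with Optimality Guarantee

**Definition 6 (Corridor).** A *corridor* of length ℓ ≥ 1 is a sequence of disjoint operator sets $Z_0,\dots,Z_{\ell+1}$, called *stages*. Its *entry* $A=Z_0$ and *exit* $B=Z_{\ell+1}$ are nonempty, while other stages may be empty. Its *core* is $C=Z_1\cup\dots\cup Z_\ell$. A *core tensor* is a tensor with its producer or a consumer in C. We require:

- **(C1)** No edge leads from $Z_j$ to $Z_i$ with j > i.
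- **(C2)** If j ≥ i+2, every operator of $Z_i$ is an ancestor of every operator of $Z_j$.
- **(C3)** The producer and all consumers of each core tensor lie in A ∪ C ∪ B.

The entry and exit may be wired to the rest of G at any number of places. The cell stack of Section III is a corridor, with one cell per core stage and two cells in each of A and B.

A directed path can leave C only into B and enter C only from A. By (C2), it cannot leave C and return. Thus ancestry inside C is determined by the edges inside C.

A *core state* is a subset X of C closed under ancestors in C. Let $t_C(X)$ be the total size of the core tensors with producer in A ∪ X and a consumer in (C∖X) ∪ B. Every state I of G that contains A and avoids B satisfies

$$t(I)=t_C(I\cap C)+\rho(I\setminus C),\tag{2}$$

where ρ counts the other tensors. Costs of core paths are measured with $t_C$.

Put $D_i=Z_1\cup\dots\cup Z_i$ and $W_i=[D_i,D_{i+1}]$. By (C2), every core state X satisfies

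$$D_i\subseteq X\quad\text{or}\quad X\subseteq D_{i+1}\qquad(0\le i<\ell).\tag{3}$$

**Theorem IV.1.** *For every corridor of length ℓ ≥ 25, there are core states $K\subseteq D_{12}$ and $K'\supseteq D_{\ell-12}$, and a fused path from K to K′ with blocks $Q_1,\dots,Q_m$, such that the following hold.*

*(a) Every schedule of G can be changed, without raising its peak, into one that executes $Q_1,\dots,Q_m$ in order and each without interruption. The new schedule finishes A ∪ K before the blocks and starts (C∖K′) ∪ B after them.*

*(b) The fused path depends only on the core stages, their operators and the core tensors, with A and B each regarded as a single operator.*

*(c) If $t_C$ takes ν distinct values, then m ≤ 2ν. If every state strictly between K and K′ costs at least as much as both, then m ≤ 1.*

In other words, the middle of a corridor can be compiled once into a chain of hyper-nodes and then used in any network.

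For an isolated sub-graph U, let A contain the producer of its input and B the consumers of its output. Take ℓ = 25 and $Z_{13}=U$, and leave the other core stages empty. Then K = ∅ and K′ = U, so part (a) linearizes U as in [2]. Part (c) gives [1, Theorem IV.2], with its hypothesis read as holding for every order of U.

#### 1) Uncrossing and exchange

The next three lemmas adapt known ideas [2], [7], [8], [12] to this setting. The new step is Lemma IV.5.

The function t is submodular on states. Indeed, a tensor contributes its size times

$$\mathbf 1[\text{producer}\in I]-\mathbf 1[\text{all consumers}\in I],$$

which is a modular function minus a supermodular one. By (2), $t_C$ is also submodular and satisfies (1). In Lemmas IV.2, IV.3 and IV.5, states are core states and t denotes $t_C$.

For a position p and a state K, define p∩K and p∪K by applying the operation to both ends of p. If p is a step, exactly one of the two results is a step, and it executes the same operator. Hence

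$$c(p\cap K)+c(p\cup K)\le c(p)+t(K).\tag{4}$$

Applying either operation to a path P, and deleting repetitions, gives a path P∩K or P∪K. From (1) and (4) we obtain two rules.

- **(U1)** If K is cheapest in [I,K], then c(p∪K) ≤ c(p) for every position p whose ends contain I.
- **(U2)** If K is cheapest in [I,J], then c(p∩K) ≤ c(p) and c(p∪K) ≤ c(p) for every position p within [I,J].

Complementing states reverses paths and exchanges ∩ with ∪. It preserves (1), (3) and (4), with the stages in reverse order. We call this symmetry *duality*.

**Lemma IV.2.** *If K is cheapest in [I,J], then every path P from I to J is dominated by a path from I to J through K.*

*Proof.* Follow P∩K and then P∪K. Let p* be a position of maximum cost in P. Match each p before p* with p∩K, and each p after p* with p∪K. Match all remaining positions of the new path with p*. Rule (U2) gives the inequalities. ∎

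**Lemma IV.3.** *For I ⊆ J, there is a fused path from I to J that dominates every path from I to J. The costs of its cut states are first nonincreasing and then nondecreasing. It has at most 2ν blocks if t takes ν values. At most one block is needed if every state strictly between I and J costs at least as much as both.*

*Proof.* The case I = J is trivial. For the last assertion, use a path of minimum peak h as the only block. Every path from I to J has a step of cost at least h. Its positions up to that step cost at least t(I), and those from that step onward cost at least t(J). So the profile (t(I), h, t(J)) dominates it.

In general, split [I,J] at a cheapest state by Lemma IV.2. By duality it suffices to treat the case where J is cheapest in [I,J]. If t(I) = t(J), use one block as above.

Otherwise, let h be the least peak of a path from I to a state of [I,J] cheaper than I. Let K be a cheapest state of [I,J] reachable from I with peak at most h, and let Q be such a path to K. Then t(K) < t(I). Also K is cheapest in [I,K], because (U2) shows that Q∩N reaches a cheapest state N of that interval with peak at most h.

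Let P be any path from I to J, and let p* be its first position of cost at least h. The states before p* are reached with peak below h, so all positions before p* cost at least t(I).

The block Q followed by P∪K now dominates P. Match the positions before p* with I, and each p after p* with p∪K, using (U1). The remaining entries are at most c(p*), and we match them with p*.

Continue by induction on [K,J]. Every block except possibly the last strictly lowers t, so each half has at most ν blocks. ∎

The *window* of a schedule is the part after the last operator of A and before the first operator of B. By (C2), the core operators in the window form a path from a state of $W_0$ to a state of $W_{\ell-1}$.

**Lemma IV.4.** *Let P be this path, and let P′ be a fused path with the same ends that dominates P. The core operators of the window can be rearranged to follow P′, with each block uninterrupted, without raising the peak of the schedule.*

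*Proof.* Fix a matching of the stretched profiles, and remove the core operators from the window. Insert the blocks in order, each at the first position p matched with it. If p is a step, the block takes the place of that step. If p is a state, the block runs as soon as the old schedule reaches that core state.

The result is a schedule, since the other operators of the window have no edge to or from C.

By (2), a block inserted at p has footprint at most c(p) plus the current value of ρ. This sum is a footprint of the old schedule.

Suppose a non-core operator ran while P was at state S. The new core state at that time is the last entry of P′ matched with S, or the end of that entry if it is a block. Either way it costs at most $t_C(S)$. So the footprint of the operator does not increase. ∎

#### 2) Universal waypoints

The surroundings can force the window to begin and end at different core states. We show that one intermediate state serves all these choices.

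**Lemma IV.5.** *For 0 ≤ j ≤ ℓ−13, there is a state $K\in[D_{j+1},D_{j+12}]$ such that every path from $W_j$ to $W_{j+12}$ is dominated by a path with the same ends that passes through K.*

*Proof.* Shift indices so that j = 0.

*Choice of K.* Let L be cheapest in $[D_5,D_8]$. By (3), $D_6\subseteq L$ or $L\subseteq D_7$. Duality exchanges $D_i$ with $D_{13-i}$, and hence exchanges these cases. So assume $D_6\subseteq L$.

Let h be the least peak of a path from L to $W_{11}$. Let 𝓡 be the set of states contained in $D_{12}$ that are reachable from L with peak at most h. Choose a cheapest K ∈ 𝓡, and a path Q from L to K with peak at most h. We claim that

$$t(K)\le t(S)\qquad\text{for all }T\in\mathcal R\text{ and }S\in[D_5,T].\tag{5}$$

Let N be cheapest in [L,T]. Intersecting a path from L to T with N shows that N ∈ 𝓡, by (U2). Thus t(K) ≤ t(N) ≤ t(S∪L) ≤ t(S), where the last inequality is (U1) for L. This proves (5).

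Taking T = K in (5) and applying (U1) gives

$$c(p\cup K)\le c(p)\qquad\text{whenever the ends of }p\text{ contain }D_5.\tag{6}$$

Now let P be any path from $W_0$ to $W_{12}$. Let $X_i$ be its first state containing $D_i$. By (3), $X_i\in W_i$. Write P[X,Y] for the part of P from X to Y.

*Case 1: K does not contain $D_9$.* Then $X_5\subseteq K\subseteq D_{10}\subseteq X_{10}$. The set 𝓡 contains a state of $W_{11}$, so (5) shows that K is cheapest in $[X_5,X_{10}]$. Apply Lemma IV.2 to $P[X_5,X_{10}]$.

*Case 2: K contains $D_9$.* Then $X_5\subseteq L\subseteq X_8\subseteq K$. The path $P[X_5,X_{11}]\cup L$ leads from L to $W_{11}$. By (U1) and the definition of h, the peak of $P[X_5,X_{11}]$ is at least h.

Choose a position p* and a state S as follows.

- If $P[X_5,X_8]$ has peak at least h, let p* attain that peak and put $S=X_8$.
- Otherwise, let p* be the first step after $X_8$ of cost at least h, and let S be its starting state.

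In both cases $X_8\subseteq S\subseteq D_{12}$. Moreover, c(p*) ≥ h, and no position from $X_5$ to the later of S and p* costs more than p*.

We claim that S′∪K ∈ 𝓡 for every state S′ of $P[X_5,S]$. Up to $X_8$, this union equals K. If $S\ne X_8$, then $P[X_8,S]$ has peak below h. By (6), $P[X_8,S]\cup K$ then extends Q with peak at most h inside $D_{12}$. This proves the claim.

Since K is cheapest in 𝓡, (1) and (4) give

$$c(p\cap K)\le c(p)\qquad\text{for all }p\text{ in }P[X_5,S].\tag{7}$$

Let R be cheapest in $[X_5,S\cap K]$. This interval contains L. By (U1) we may replace R by R∪L, so assume L ⊆ R. Replace the part of P from $X_5$ onward by three consecutive paths.

1. Follow $P[X_5,S]\cap R$ from $X_5$ to R. By (U2) and (7), c(p∩R) ≤ c(p∩K) ≤ c(p).
2. Follow Q∪R from R to K. By (U1) for R, its peak is at most h ≤ c(p*).
3. Follow the union of K with the part of P from $X_5$ onward. This leads from K to the end of P, and (6) applies.

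Match each p from $X_5$ to just before p* with p∩R. Match each p after p* with p∪K. All remaining new positions cost at most c(p*), and we match them with p*. The new path dominates P and passes through K. ∎

*Proof of Theorem IV.1.* Take K and K′ from Lemma IV.5 with j = 0 and j = ℓ−13. Take the fused path between them from Lemma IV.3. This gives (b) and (c).

For (a), let P be the core path of the window, and let $X_i$ be its first state containing $D_i$. Since ℓ−13 ≥ 12, the parts $P[X_0,X_{12}]$ and $P[X_{\ell-13},X_{\ell-1}]$ share no step. Reroute them through K and K′ respectively. Then replace the part from K to K′ by the fused path. The result dominates P, so Lemma IV.4 applies. ∎

### B. Scheduling with Few Junctions

A graph with few junctions can still have many states, because its chains can be long. The next algorithm avoids enumerating them.

**Theorem IV.6.** *A graph with b junctions and q chains can be scheduled optimally in time (b+q)!·poly(n). Moreover, q ≤ λb.*

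*Proof.* Each chain starts at its own output tensor of a junction, so q ≤ λb. By binary search, it suffices to decide whether peak at most M is achievable.

*Normal form.* A chain, together with the junctions at its ends, is a corridor whose whole core runs inside the window. It has only linearly many core states, so Lemma IV.3 can be carried out in polynomial time. By Lemma IV.4, we may replace each block by a plain operator. Its value of a is the peak of the block minus the input size.

For a plain operator v, let w(v) be its output size minus its input size, and extend w additively to sets. Each chain now consists of *descending* operators with w ≤ 0, followed by *ascending* operators with w ≥ 0. Between the two parts insert a plain *marker* with a = w = 0.

Call the junctions and markers *events*. There are N = b+q of them. Try every order $e_1,\dots,e_N$ consistent with ancestry, and put $E_s=\{e_1,\dots,e_s\}$. Let $\tau_s$ be the total size of the tensors produced in $E_s$, minus the total size of those whose consumers all lie in $E_s$. A state consisting of $E_s$, descending operators Δ and ascending operators Γ has footprint

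$$\tau_s+w(\Delta)+w(\Gamma).$$

If an ascending operator runs immediately before a descending one, no edge joins them, and swapping them raises neither stable footprint. So between consecutive events we may run the descending operators first. Write $\Delta_s$ and $\Gamma_s$ for the descending and ascending operators executed before $e_s$.

*Forward pass.* Given $(\Gamma_s)$, put $\Delta_1=\varnothing$. To obtain $\Delta_{s+1}$, start from $\Delta=\Delta_s$. As long as possible, add a descending v whose predecessor lies in $\Delta\cup E_s$ and which satisfies

$$\tau_s+w(\Delta)+w(\Gamma_s)+a(v)\le M.$$

*Backward pass.* Given $(\Delta_s)$, let $\Gamma_N$ contain all ascending operators. To obtain $\Gamma_s$, start from $\Gamma=\Gamma_{s+1}$. As long as possible, remove a v whose successor lies outside $\Gamma\cup E_s$ and which satisfies

$$\tau_s+w(\Delta_{s+1})+w(\Gamma\setminus\{v\})+a(v)\le M.$$

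*Monotonicity.* Compare a forward pass with any legal sequence of additions, maximal or not, made for sets $\Gamma'_s\supseteq\Gamma_s$. We claim that the pass yields $\Delta_s\supseteq\Delta'_s$ for all s.

Otherwise, take the first failing s and the first added operator v missing from $\Delta_s$. Then $\Delta_s$ contains everything added before v. By the signs of w, the pass could still add v, a contradiction.

The same argument applies to removals. If $\Delta_s\supseteq\Delta'_s$ for all s, the backward pass yields sets contained in those of any legal sequence of removals made for $(\Delta'_s)$.

*Iteration.* Start with all $\Gamma_s$ empty and alternate the passes. By monotonicity the sets $\Gamma_s$ only grow, so a fixed point is reached after polynomially many passes. Accept if, for every s:

1. every descending predecessor of $e_s$ lies in $\Delta_s$;
2. no ascending successor of $e_s$ lies in $\Gamma_s$;
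3. $\tau_{s-1}+w(\Delta_s)+w(\Gamma_s)+a(e_s)\le M$.

Suppose the tests hold. After $e_s$, run $\Delta_{s+1}\setminus\Delta_s$ in order of addition, and then $\Gamma_{s+1}\setminus\Gamma_s$ in reverse order of removal. Tests 1 and 2 ensure that every operator appears. Together with the event order and the rules of the passes, they ensure that every edge is respected. The passes and test 3 bound every stable footprint by M.

Conversely, suppose a schedule in normal form has this event order and peak at most M, with sets $\Delta_s^*$ and $\Gamma_s^*$. It supplies legal sequences of additions and removals. By induction, $\Gamma_s\subseteq\Gamma_s^*$ and $\Delta_s\supseteq\Delta_s^*$ throughout the iteration. The tests hold for the starred sets, so they hold at the fixed point. ∎

### C. Iterative Fusion with Size Guarantee

Put k = 2λ² and $g=(29k)^k\,k!$. Below, f(λ) denotes a bound of the form $2^{2^{O(\lambda^2\log(\lambda+1))}}$.

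**Theorem IV.7.** *In time f(λ)·poly(n), a graph G of live width λ can be fused into a graph G′ with live width at most λ and fewer than g junctions. The two graphs have the same optimal peak, and every schedule of G′ expands to a schedule of G with the same peak. If G has ν distinct transient footprints, then G′ has at most g(1+2λν) operators.*

For example, if G has d distinct tensor sizes, then $\nu\le(\lambda+1)^d$. The number of operators in G′ is then bounded independently of the depth of the network.

> **Algorithm 1: Iterative Corridor Fusion**
>
> 1. Prune redundant edges.
> 2. If fewer than g junctions remain, fuse each chain by Lemma IV.3 and stop.
> 3. Find a corridor of length 27 with at most g junctions.
> 4. Compute its fused path from Theorem IV.1.
> 5. Contract the blocks, and return to step 1.

#### 1) Finding a corridor

To *prune*, repeatedly remove v from the consumers of a tensor that has consumers u ≺ v ≺ u′. This changes neither ancestry nor liveness, and it creates no junction. Afterward, each consumer of a tensor is minimal or maximal among its consumers. So each tensor has at most 2λ consumers.

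**Lemma IV.8.** *A pruned graph with live width at most λ and at least g junctions has a corridor of length 27 with at most g junctions and at least one junction in each stage. It can be found in polynomial time.*

*Proof.* Consider a set of edges, no two of which lie on a common directed path. The smallest state containing their tails contains none of their heads. They therefore belong to at most λ tensors, so there are at most k of them. By Dilworth's theorem [16], k source-to-sink paths cover all edges. We call them *tracks*. They can be found by bipartite matching.

List the junctions in topological order, and call two of them *adjacent* if they share a track. A *cluster* is a connected component of an interval of this list. The *support* of a set of junctions is the set of tracks that meet it.

Define γ(0) = 1 and γ(s) = 29k·s·γ(s−1), so that γ(k) = g. Call a cluster *large* if it has at least γ(s) members, where s is the size of its support. The set of all junctions is connected through the source, so it is a large cluster. By enumerating intervals, choose a large cluster U with s minimum. Let Π be its support.

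Split the first γ(s) members of U into 29k consecutive *rounds* of sγ(s−1) members each.

*Each round is connected and has support Π.* Its components are clusters, because the other junctions in the interval it spans share no track with U. Their supports are disjoint, so there are at most s components. One of them has at least γ(s−1) members. By minimality of s, its support is all of Π, so it is the only component.

Add each chain leaving a junction of a round to that round. Group the rounds into stages $Z_0,\dots,Z_{28}$ of k rounds each.

Every track of Π meets every round. A junction lying on such a track between two members of U also belongs to U. Hence an edge leaving any round but the last ends in that round or the next. Likewise, an edge entering any round but the first starts in that round or the previous one. No edge leads to an earlier round.

This proves (C1). It also shows that a core tensor has its producer in A ∪ C, and therefore all its consumers in the corridor. This is (C3).

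For (C2), fix a junction u in round i. Call a track *reached by round j* if it contains u or a descendant of u among the junctions of rounds i to j. At least one track is reached by round i.

Suppose some but not all tracks of Π are reached by round j. Round j+1 is connected and has support Π, so one of its junctions lies on both a reached and an unreached track. That junction is a descendant of u, so another track is reached. All of Π is thus reached by round i+k−1. Hence u precedes every operator in rounds i+k and later.

A plain operator in round i, other than the last round, precedes a junction in round i or i+1. It therefore precedes every operator in rounds i+k+1 and later. Stages whose indices differ by at least two are at least k+1 rounds apart, which proves (C2). ∎

#### 2) Computing the fused path

Every choice in Lemmas IV.3 and IV.5, including the dual cases, can be made by binary search with queries of one form:

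> Given intervals $[I_1,I_2]$ and $[J_1,J_2]$ and bounds 0 ≤ θ, θ′ ≤ h, find a core path of peak at most h from a state of $[I_1,I_2]$ costing at most θ to a state of $[J_1,J_2]$ costing at most θ′, or report that none exists.

Polynomially many queries suffice. To answer one, form the graph consisting of C and the core tensors, with A merged into a source and B into a sink. Let Ω bound every footprint of this graph. Add operators z and z′, joined by a tensor of size Ω, with

$$a(z)=\Omega+h-\theta,\qquad a(z')=h-\theta'.$$

Use tensors of size zero to place z after the source and the maximal elements of $I_1$, and before the minimal elements of $C\setminus I_2$. Similarly, place z′ after $J_1$, and before $C\setminus J_2$ and the sink. If a cycle arises, no path exists.

Otherwise, a schedule has peak at most Ω+h exactly when its part between z and z′ answers the query. The construction adds O(λ) tensors, so it adds O(λ) to both the live width and the number of junctions. For the corridor of Lemma IV.8, Theorem IV.6 therefore answers a query in time (O(λg))!·poly(n).

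#### 3) Contracting the blocks

Let $K=N_0,\dots,N_m=K'$ be the cut states. Put

$$V^-=A\cup K,\qquad F=K'\setminus K,\qquad V^+=(C\setminus K')\cup B.$$

Replace F, and the tensors it produces, by new operators $u_0,\dots,u_{m+1}$ wired as follows.

- A core tensor produced in $V^-$ keeps its consumers in $V^-$. Its other consumers, if any, are replaced by $u_0$.
- A core tensor produced in $V^-\cup F$ that had consumers in $V^+$ gets a copy, produced by $u_{m+1}$ and read by those consumers.
- For 0 ≤ i ≤ m, one tensor of size $t_C(N_i)$ joins $u_i$ to $u_{i+1}$.

Set $a(u_0)=a(u_{m+1})=0$, and $a(u_i)=\operatorname{peak}(Q_i)-t_C(N_{i-1})$ for 1 ≤ i ≤ m.

*Proof of Theorem IV.7.* We first check that all of $V^-$ precedes $u_0$ in the contracted graph. From an operator of K, follow an old directed path toward the sink. From an operator of A, follow one to $Z_{13}\subseteq F$. In either case, the first edge into $F\cup V^+$ belongs to a core tensor produced in $V^-$, which now feeds $u_0$. The earlier edges survive. Symmetrically, $u_{m+1}$ precedes all of $V^+$.

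It follows that a state of the contracted graph becomes an old state when we expand each $u_i$ to $Q_i$ and drop $u_0$ and $u_{m+1}$. Before $u_0$ and after $u_{m+1}$, the live tensors correspond one to one. Between them, the nonempty set of live core tensors is replaced by one tensor of the same total size. So transient footprints are preserved and the live width does not grow.

By (2), the stable footprint of $u_i$ equals the peak of its expanded block. The stable footprints of $u_0$ and $u_{m+1}$ are transient footprints. Thus (1) still holds, and every schedule expands with the same peak.

Conversely, Theorem IV.1(a) gives an optimal old schedule that contracts to a schedule of the new graph. The new graph is therefore acyclic and has the same optimum.

Plain operators outside F stay plain, and $u_1,\dots,u_m$ are plain. The contraction adds at most two junctions and removes at least three, since $F\supseteq Z_{13}\cup Z_{14}\cup Z_{15}$. So there are at most n iterations. Each increases the number of operators by at most two, and all new numbers are bounded by old footprints. This gives the running time.

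At termination there are fewer than g junctions and at most λg chains. No new transient footprint has appeared, so Lemma IV.3 leaves at most 2ν operators in each chain. ∎

**Corollary IV.9.** *A graph of live width λ can be scheduled optimally in time f(λ)·poly(n). For any corridor of length at least 25, the fused path of Theorem IV.1 can be computed in time $f(\lambda_C)\cdot\mathrm{poly}(n)$, where $\lambda_C$ is the largest number of core tensors live at a core state.*

*Proof.* Apply Theorem IV.7 and then Theorem IV.6. For the second statement, use the first to answer the queries above, whose graphs have live width $O(\lambda_C)$. ∎

## V. Comparison and Limits

### A. Comparison with Prior Guarantees

| Result | Sub-graphs treated | Condition on sizes | Guarantee for the whole graph |
|---|---|---|---|
| Zhong et al. [1] | isolated | interior at least both ends | none |
| Jin et al. [2] | isolated | none | $2^{O(d\log d)}\mathrm{poly}(n)$ time for series-parallel graphs of out-degree d |
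| This paper | corridors, including isolated sub-graphs | none | f(λ)·poly(n) time for all graphs |

The two running-time results cover incomparable classes, since a series-parallel graph of small out-degree can have large live width. Scheduling is strongly NP-hard [2, Theorem 9.2], so f cannot be polynomial unless P = NP.

### B. Live Tensors versus Parallel Operators

Let ω ≤ λ be the largest number of mutually parallel operators. There are $n^{O(\omega)}$ states, so dynamic programming is polynomial for fixed ω. Corollary IV.9 nevertheless does not extend to this parameter.

**Theorem V.1.** *Unless FPT = W[1], no algorithm schedules optimally in time φ(ω)·poly(n) for a computable function φ.*

*Proof.* Choosing r numbers with a prescribed sum from a given set is W[1]-hard with parameter r [14]. Color coding [15] splits the set into r lists. Adding a large constant to all entries, and r times that constant to the target, forces a choice from every list. So it suffices to reduce from the following problem. Given r lists $0=b_{i,0}<b_{i,1}<\dots<b_{i,m_i}$, choose one entry per list with sum T.

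Put $Y=2\sum_i b_{i,m_i}$, and assume 0 < T ≤ Y/2. For j ≥ 1, create a graph input $y_{i,j}$ of size $2(b_{i,j}-b_{i,j-1})$. These inputs have total size Y.

Create an operator $v_{i,j}$ that reads $y_{i,j}$ and, if j > 1, the output of $v_{i,j-1}$. It has output size $b_{i,j}$ and workspace 3Y. Add three more operators.

- $z_1$ has output size 3Y and workspace Y−T.
- $z_2$ reads the output of $z_1$ and every $y_{i,j}$. It has output size 0 and no workspace.
- $z_3$ reads the outputs of $z_1$ and $z_2$. It has output size 0 and workspace Y+T.

The sink reads the outputs of $z_3$ and of every $v_{i,m_i}$. Then ω ≤ r+1.

Set the budget to 5Y. An operator $v_{i,j}$ costs at least 6Y between $z_1$ and $z_3$, and at most 5Y elsewhere. So during that interval, each list rests at some index $j_i$, and any choice of indices is possible.

Put $\Sigma=\sum_i b_{i,j_i}$. The stable footprints of $z_1$, $z_2$ and $z_3$ are

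$$5Y+\Sigma-T,\qquad 4Y+\Sigma,\qquad 5Y-\Sigma+T.$$

All three meet the budget exactly when Σ = T. ∎

## VI. Related Work

**Memory-aware scheduling.** Liu [7] introduced hill–valley segments for trees, and the blocks of Lemma IV.3 follow that idea. Kayaaslan et al. [8] split schedules at minimum cuts to solve series-parallel graphs with one consumer per tensor. SERENITY [4] uses dynamic programming over states. Fomin et al. [11] use submodularity to obtain lower bounds by forward and reverse greedy saturation. The passes in Theorem IV.6 are similar in spirit, but are coupled to give an exact algorithm.

**Optimality-preserving graph reduction.** The closest results are those of Zhong et al. [1] and Jin et al. [2]. The existence of a dominant schedule between fixed endpoints is due to [2], which also uses unions and intersections of schedules. Lemma IV.5 supplies such endpoints when the sub-graph is not isolated. Fradet et al. [3] give four transformations of task graphs that compress all series-parallel graphs, and many others, to one node. We know of no earlier compression guarantee for all graphs of bounded live width.

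**Parameterized algorithms.** Domination of integer sequences comes from the theory of typical sequences [9], which Bodlaender et al. [10] apply to series-parallel digraphs. Advancing to a cheaper state by uncrossing resembles Tamaki's commitment argument for directed pathwidth [12]. Repeatedly finding and replacing a bounded piece of a graph follows the pattern of protrusion replacement [13].

## VII. Conclusion

Isolation is not necessary for optimality-preserving fusion. Any thirteen consecutive core stages of a corridor contain a state through which some optimal schedule passes, in every surrounding network. The part between two such states can be fused into a chain. Iterating this step compresses every graph of bounded live width and gives an exact fixed-parameter scheduler. We have not optimized the margin of twelve stages, and we leave open whether the dependence on λ can be made singly exponential.
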